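# Neural Collapse Under MSE Loss: The Learning Rate Selects the Simplex ETF

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Papyan and Donoho derived Neural Collapse (NC) under mean squared error (MSE) loss from a flow that continually whitens freely moving features. Ordinary training performs no whitening, which leaves open what makes the actual class-means symmetric. We show that the learning rate can do this. We study deep normalized ReLU networks with a linear feature layer, in the limit of large width and small weight decay. All weights are trained by gradient descent with warm-up and vanishing label noise. We obtain three results. (I) The terminal feature geometry is the unique solution of an explicit convex program. (II) For almost every balanced dataset, this geometry undergoes a transition. Below an explicit learning rate, within-class variability collapses but the class-means do not form a Simplex Equiangular Tight Frame (ETF). From a second explicit rate up to the largest stable one, all four NC properties hold with vanishing error. The ETF is created by the edge of stability, and the minimum-norm interpolator does not have it. (III) The same mechanism produces the ETF under class imbalance, and it leaves the predictions unchanged.

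## 1 Introduction

Deep nets are commonly trained far past zero error, with weight decay and a large learning rate. Papyan, Han and Donoho (2020) found that their last-layer features then approach a regular simplex. This symmetry needs explaining, because the data do not share it: some pairs of classes are far more alike than others.

Han, Papyan and Donoho (2022), henceforth HPD, studied the question under MSE loss. They observed that training stays near the *central path*, where the classifier is least-squares optimal. On that path the loss is invariant under invertible linear maps of feature space. HPD used this invariance to whiten the features, and proved that the whitened class-means converge to a simplex.

However, every nondegenerate simplex is a linear image of a regular one. The shape of the actual class-means is therefore decided along the very directions that whitening removes. This paper determines the motion in those directions.

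### 1.1 Neural Collapse

Consider $C$ classes. Let $\mu_c$ be the feature mean of class $c$, $\mu_G$ the global mean, and $w_c$ the classifier of class $c$. Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances. NC consists of four limits.

- **(NC1)** $\Sigma_B^\dagger\Sigma_W\to0$.
- **(NC2)** The vectors $\mu_c-\mu_G$ approach a *Simplex ETF*: they have equal lengths and pairwise cosines $-1/(C-1)$.
- **(NC3)** The directions of $w_c$ and $\mu_c-\mu_G$ coincide in the limit.
- **(NC4)** The classifier approaches the nearest-class-mean rule.

### 1.2 Deep net training with MSE loss

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, no two of them parallel. Every class is nonempty. We center the one-hot targets and omit the bias. In an orthonormal basis of their span, the targets are $y_c\in\mathbb R^r$, where
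$$r=C-1,\qquad \langle y_c,y_{c'}\rangle=\delta_{cc'}-1/C .$$
The target matrix $Y\in\mathbb R^{r\times n}$ has rank $r$. If each class has $N$ examples, then $YY^\top=NI$.

The network has $L\ge1$ hidden layers of width $m$, a normalization, and a feature layer of dimension $P\ge r$:
$$\phi^0=x,\qquad \phi^\ell=\sqrt{2/m}\,\operatorname{ReLU}(B^\ell\phi^{\ell-1}),\qquad h_\theta(x)=A\,\phi^L/|\phi^L|. \tag{1}$$
Here $\theta=(B^1,\dots,B^L,A)$. The features $h_\theta(x)$ themselves are not normalized. The classifier is $W\in\mathbb R^{r\times P}$, and $w_c=W^\top y_c$. All weights start as independent standard Gaussians.

Let $H\in\mathbb R^{P\times n}$ collect the training features. Step $k$ of training is a gradient step of size $\eta_k$, in all weights, on
$$\tfrac12|WH-Y-\lambda^2\Xi_k|^2+\tfrac\lambda2\big(\alpha|W|^2+|\theta|^2\big). \tag{2}$$
Ordinary weight decay is $\alpha=1$; we allow any $\alpha\ge0$. The label perturbations $\Xi_k$ are independent and uniform in the unit ball.

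We take $\eta_k=\eta(\lambda k)$ for a *schedule* $\eta(\cdot)$. A schedule is Lipschitz, is eventually constant, and takes values in $(0,\eta_{\max})$, where $\eta_{\max}$ is the stability limit defined in (6).

**Definition 1 (Terminal limit).** An error $e_k$ *vanishes in the terminal limit at learning rate $\eta$* if, for every $\varepsilon>0$, there is $\eta_0>0$ with the following property. For every schedule that starts below $\eta_0$ and ends at $\eta$, there is $T_0$ such that, for all $T>T_0$,
$$\liminf_{\lambda\to0}\ \liminf_{m\to\infty}\ \mathbb P\big(e_k<\varepsilon\ \text{ for all } T_0/\lambda\le k\le T/\lambda\big)\ge1-\varepsilon .$$

### 1.3 Contributions

- We decompose the weight norm and the sharpness of interpolating networks. Both are convex in suitable coordinates, and a single convex program results. (Section 2)
- We prove that training from random initialization reaches the solution of this program, although the top Hessian eigenvalue there can be multiple. (Sections 3.1–3.2)
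- We show that the solution is a Simplex ETF at large learning rates and is not one at small learning rates. (Theorem 1 and Section 3.3)
- We derive consequences for imbalanced classes and for test data. (Section 3.4)

## 2 Decomposition of norm and sharpness

Let $\Theta$ be the neural tangent kernel of the unnormalized ReLU network, recalled in Appendix A. Put $K=(\Theta(x_i,x_j))_{ij}$ and $K_x=(\Theta(x_i,x))_i$. Fix a finite set $\mathcal X$ of unit vectors containing the training inputs.

**Proposition 1 (Wide limit; Proof in Appendix A).** *We have $K\succ0$. Fix $\lambda<1/\eta_{\max}$ and a finite number of steps. As $m\to\infty$, the classifier and the features on $\mathcal X$ converge jointly in law to the solution of*
$$\begin{aligned}W_{k+1}&=(1-\alpha\lambda\eta_k)W_k-\eta_kE_kH_k^\top,\\ h_{k+1}(x)&=(1-\lambda\eta_k)h_k(x)-\eta_kW_k^\top E_kK_x,\end{aligned} \tag{3}$$
*where $E_k=W_kH_k-Y-\lambda^2\Xi_k$. The initial values are Gaussian, and $(W_0,H_0)$ has a density.*

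Set $Z=HK^{-1/2}$ and $p=(W,Z)$, and define
$$F(p)=WZK^{1/2}-Y,\qquad \mathcal L=\tfrac12|F|^2,\qquad R=\tfrac12\big(\alpha|W|^2+|Z|^2\big).$$
On the training set, (3) is gradient descent on $\frac12|F-\lambda^2\Xi_k|^2+\lambda R$.

The interpolating set $\Gamma=F^{-1}(0)$ is the zero-loss part of the central path. The *sharpness* $s(p)$ is the largest eigenvalue of $\nabla^2\mathcal L(p)$. The similarities between classes enter through
$$G=YK^{-1}Y^\top\succ0 .$$

**Proposition 2 (Decomposition).** *Every point of $\Gamma$ has a unique representation*
$$W=V^{1/2}\Omega,\qquad H=\Omega^\top V^{-1/2}Y+U,$$
*with $V\succ0$, $\Omega\Omega^\top=I_r$ and $\Omega U=0$. The derivative $DF$ is onto there, and*
$$2R=\alpha\operatorname{tr}V+\operatorname{tr}(GV^{-1})+\operatorname{tr}(UK^{-1}U^\top), \tag{4}$$
$$s=\big\|\,Y^\top V^{-1}Y+U^\top U+\|V\|\,K\,\big\|. \tag{5}$$
*For fixed $\Omega$, both functions are convex in $(V,U)$, and $R$ is strongly convex on bounded sets.*

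*Proof.* Since $WH=Y$, the matrix $W$ has rank $r$. Take $V=WW^\top$, and let $U$ be the component of $H$ in $\ker W$. Orthogonality gives (4) and $H^\top H=Y^\top V^{-1}Y+U^\top U$.

On $\Gamma$ we have $\nabla^2\mathcal L=DF^*DF$, while
$$DF\,DF^*[E]=EH^\top H+VEK .$$
In an eigenbasis of $V$, with eigenvalues $v_j$, this operator splits into the positive definite blocks $H^\top H+v_jK$. This proves surjectivity and (5).

For each vector $q$, the function $q^\top Y^\top V^{-1}Yq+|Uq|^2+\|V\|q^\top Kq$ is convex, so $s$ is convex. Finally, the second derivative of $\operatorname{tr}(GV^{-1})$ in a symmetric direction $X$ is
$$2\operatorname{tr}(GV^{-1}XV^{-1}XV^{-1})\ge2\|G^{-1}\|^{-1}\|V\|^{-3}|X|^2 .\qquad\square$$

The two components have direct interpretations. The matrix $U$ carries all the within-class variability. When $U=0$, the class-means have inner products $y_c^\top V^{-1}y_{c'}$, so they form a Simplex ETF exactly when $V$ is a multiple of $I$.

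Define
$$f(v)=\|v^{-1}Y^\top Y+vK\|,\qquad \eta_{\max}=2\big/\min_{v>0}f(v). \tag{6}$$
By (5), $s\ge f(\|V\|)$, with equality when $U=0$ and $V$ is scalar. Thus no interpolator is linearly stable at a learning rate above $\eta_{\max}$.

For $\eta<\eta_{\max}$, let $V_\eta$ be the unique solution of
$$\min_{V\succ0}\ \alpha\operatorname{tr}V+\operatorname{tr}(GV^{-1})\qquad\text{subject to}\qquad Y^\top V^{-1}Y+\|V\|K\preceq\frac2\eta I. \tag{7}$$
The feasible set is compact, convex and nonempty. By Proposition 2, $(V_\eta,0)$ minimizes $R$ among interpolators with $s\le2/\eta$.

## 3 Exact analysis at the edge of stability

Let $g$ and $\bar g$ be the smallest and the average eigenvalue of $G$. Put
$$\eta_-=2/f(\sqrt{\bar g}),\qquad \eta_+=2/f(\sqrt g).$$

**Theorem 1 (The learning rate selects the Simplex ETF; Proof in Appendix E).** *Let $d\ge3$, $C\ge3$ and $\alpha=1$, and let every class have $N\ge2$ examples. For almost every choice of inputs,*
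$$\eta_-<\eta_+<\eta_{\max},\qquad \eta_+\le\sqrt{\bar g/g}\;\eta_-,$$
*and the following statements hold in the terminal limit at learning rate $\eta$.*

1. *For every $\eta<\eta_{\max}$, (NC1) holds.*
2. *For $\eta_+\le\eta<\eta_{\max}$, (NC2), (NC3) and (NC4) hold as well.*
3. *For $\eta<\eta_-$, (NC2) and (NC3) fail: their errors converge to positive constants.*

*It suffices that $G$ is not scalar and that no eigenvector of $K$ lies in the row space of $Y$.*

The theorem imposes no cluster structure on the data. It also does not assume free features, an optimal classifier, or whitening. Three features of the setting deserve comment.

**(A1) Width and architecture.** Width tends to infinity first. After rescaling, the hidden layers stay in the kernel regime, while the features and the classifier move by amounts of order one. The feature layer is linear. If $A$ and $W$ are trained on any frozen backbone with linearly independent training outputs, then (3) is exact, with $K$ their Gram matrix. Theorem 2 and Proposition 5 then apply with no width limit.

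**(A2) Warm-up.** A small initial learning rate lets the network interpolate before it meets the stability threshold. The rest of the schedule is arbitrary.

**(A3) Noise.** The noise only prevents the iterates from lingering at unstable points. Any higher power of $\lambda$ can replace $\lambda^2$, with the same proof. The same noise is present in both phases of Theorem 1.

### 3.1 Dynamics on the stable set

Let $\mathcal S_a=\{z\in\Gamma:s(z)\le a\}$, and write $\mathcal S(\tau)=\mathcal S_{2/\eta(\tau)}$. In the slow time $\tau=\lambda k$, consider weight decay constrained to this moving set:
$$\dot{\bar z}=-\eta(\tau)\nabla R(\bar z)-\nu,\qquad \bar z(\tau)\in\mathcal S(\tau),\qquad \nu(\tau)\in N_{\mathcal S(\tau)}(\bar z(\tau)). \tag{8}$$
Here $N_{\mathcal S}$ is the proximal normal cone. Equation (8) is the form that the *central flow* of Cohen et al. (2025) takes in our problem.

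**Proposition 3 (Convergence of the flow; Proof in Appendix B).** *From every point of $\mathcal S(0)$, equation (8) has a unique solution, which is locally Lipschitz. Once the schedule equals its final value $\eta$, the pair $(V,U)$ converges exponentially to $(V_\eta,0)$, uniformly over initial points.*

**Proposition 4 (Gradient descent follows the flow; Proof in Appendix C).** *Fix a schedule, a horizon $T$ and a solution $\bar z$ of (8). Put $\rho_k=|p_k-\bar z(\lambda k)|$, where $p_k$ follows (3). There are $c_1,c_2>0$ such that the following holds for all small $\lambda$. If $\rho_{k_0}\le c_1$, then with conditional probability at least $1-\lambda$,*
$$\rho_k\le c_2\big(\rho_{k_0}+\lambda^{1/20}\big)\qquad\text{for all }k_0\le k\le T/\lambda .$$

No eigenvalue gap is assumed. This is essential, because at a Simplex ETF all $r$ blocks in the proof of Proposition 2 coincide. The top Hessian eigenvalue then has multiplicity at least $C-1$.

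### 3.2 The terminal state

Let $\hat y(x)=YK^{-1}K_x$ be the kernel interpolant of the targets.

**Theorem 2 (Terminal geometry; Proof in Appendix D).** *For any class sizes, any $\alpha\ge0$ and any $\eta<\eta_{\max}$, the error*
$$|W_kW_k^\top-V_\eta|+\max_{x\in\mathcal X}\big|h_k(x)-W_k^\top V_\eta^{-1}\hat y(x)\big|$$
*vanishes in the terminal limit at learning rate $\eta$.*

### 3.3 The transition

Without its constraint, program (7) has the solution $V=(G/\alpha)^{1/2}$ when $\alpha>0$. So the minimum-norm interpolator inherits the asymmetry of the data.

The constraint acts differently. It bounds every eigenvalue of $V$ by the same number,
$$v(\eta)=\max\{v:f(v)\le2/\eta\}.$$
Weight decay shrinks the features, which forces the classifier to grow. When the ceiling is low enough, all singular values of the classifier are pressed against it and become equal.

**Proposition 5 (Solution of the program; Proof in Appendix E).** *The function $f$ has a unique minimizer $v_*$. For $\eta<\eta_{\max}$:*

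1. *If $\alpha\,v(\eta)^2\le g$, then $V_\eta=v(\eta)I$.*
2. *If $\alpha>0$, $G$ is not scalar, and $\eta f(\sqrt{\bar g/\alpha})<2$, then $V_\eta$ is not scalar.*
3. *For balanced classes, $v_*^2\le g$. The inequality is strict if no eigenvector of $K$ lies in the row space of $Y$.*

Part 3 guarantees that the ceiling becomes low enough before all interpolators become unstable.

### 3.4 Class imbalance and test data

**Corollary 1 (Imbalanced classes).** *Let the class sizes be arbitrary, with maximum $N_{\max}$. If*
$$\frac{2\sqrt\alpha}{\|K\|\sqrt g}\le\eta<\eta_{\max},$$
*then in the terminal limit the features collapse to a Simplex ETF centered at the origin and aligned with the classifier. Moreover, $\eta_{\max}\ge(\|K\|N_{\max})^{-1/2}$. If the classifier is not penalized ($\alpha=0$), every $\eta<\eta_{\max}$ gives the ETF.*

*Proof.* Since $f(v)\ge v\|K\|$, we have $v(\eta)\le2/(\eta\|K\|)$. Apply Proposition 5(1) and Theorem 2. The bound on $\eta_{\max}$ follows from $f(v)\le N_{\max}/v+v\|K\|$. $\square$

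**Corollary 2 (Test data).** *In the terminal limit, $W_kh_k(x)\to\hat y(x)$ on $\mathcal X$ at every learning rate. When $V_\eta$ is scalar, the features on $\mathcal X$ approach a scaled isometric copy of these predictions.*

This is immediate from Theorem 2. In this setting the learning rate switches (NC2) on or off without changing the learned function. Test features collapse only as far as the test predictions do.

## 4 Related Works

**Unconstrained features.** Mixon et al. (2020), Fang et al. (2021) and Zhou et al. (2022) treat the features as free variables, which corresponds here to $K=I$. With balanced classes $G$ is then scalar, so the transition cannot be seen. Tirer et al. (2023) study the central path without whitening and prove that within-class variability decreases.

**Networks with data.** The closest work is Jacot et al. (2024). They prove (NC1) for gradient descent on networks that end in at least two linear layers. They also proposed the link between large learning rates and (NC2). Assuming stability or near-optimality, they bound the conditioning of the class-means, and their bound approaches one as the number of linear layers grows. Theorem 1 derives stability from the dynamics, obtains vanishing error with just two linear layers, and proves failure at small learning rates.

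Other results assume a block-structured kernel (Seleznova et al., 2023) or orthogonally separable data (Min et al., 2025). Wu and Mondelli (2025) establish (NC1) in a mean-field regime, and Súkeník et al. (2025) treat global minimizers at large depth.

**Edge of stability.** The phenomenon was documented by Cohen et al. (2021). Damian et al. (2023) and Lyu et al. (2022) analyze one critical eigenvalue. The constrained flow is due to Cohen et al. (2025). Berthier (2026) derives it formally in the perturbative regime that we use, and Triggiano (2026) proves averaging results with one unstable direction. Proposition 4 is a tool for us, and we prove it in full because these results do not cover our case.

Large steps are also known to balance different *layers* (Wang et al., 2022; Ghosh et al., 2025). The effect here equalizes *classes* within one layer.

## 5 Conclusion

The loss does not determine the shape of the collapsed simplex. In the networks studied here, the shape is set by a competition between weight decay and the stability of gradient descent. Small learning rates preserve the asymmetry of the data, and large ones remove it. The theory also predicts that the ETF is lost if the learning rate is lowered below $\eta_-$ and training continues long enough.

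The results are asymptotic, and we have not tested them experimentally. Between $\eta_-$ and $\eta_+$, program (7) decides the outcome, but we have no closed form. Nonlinear feature layers, minibatches and hidden layers outside the kernel regime remain open.

## Appendix A: Proof of Proposition 1

In this appendix, $O(\cdot)$ and $o(\cdot)$ hold in probability as $m\to\infty$. Jacobians use $\operatorname{ReLU}'(0)=0$. They integrate correctly along segments, because preactivations are piecewise polynomial there.

**The kernel.** Put $a_0(t)=1-\arccos(t)/\pi$ and $a_1(t)=ta_0(t)+\sqrt{1-t^2}/\pi$. Starting from $\Sigma^0=\Theta^0=\langle x,x'\rangle$, define
$$\Sigma^\ell=a_1(\Sigma^{\ell-1}),\qquad \Theta^\ell=\Sigma^\ell+\Theta^{\ell-1}a_0(\Sigma^{\ell-1}),\qquad\Theta=\Theta^L .$$
Let $\tilde h=A\phi^L$. We use the following standard fact (Jacot et al., 2018; Arora et al., 2019, Theorem 3.1). At initialization, $\langle\phi^\ell(x),\phi^\ell(x')\rangle\to\Sigma^\ell(x,x')$, and each coordinate $j$ satisfies $\langle\nabla\tilde h_j(x),\nabla\tilde h_j(x')\rangle\to\Theta(x,x')$.

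The functions $b\mapsto\operatorname{ReLU}\langle b,x_i\rangle$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $\Sigma^1\succ0$ on the training set, and by induction $\Sigma^L\succ0$. The Schur product theorem gives $K\succeq\Sigma^L$. The initial features converge in law to Gaussians with covariance $\Sigma^L$, so the limiting $(W_0,H_0)$ has a density.

**Stability of the Jacobian.** This step follows Allen-Zhu et al. (2019). Work in a ball of fixed radius around $\theta_0$. There all weight matrices have norm $O(\sqrt m)$. By induction, the preactivations $\zeta^\ell=B^\ell\phi^{\ell-1}$ are $O(1)$-Lipschitz in $\theta$, and $\phi^\ell$ is $O(m^{-1/2})$-Lipschitz.

A coordinate of $\zeta^\ell$ changes sign only if it starts within $m^{-1/4}$ of zero or moves by more than $m^{-1/4}$. So the diagonal activation matrix $\Lambda^\ell$ changes in $O(m^{3/4})$ entries.

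The gradient of $\tilde h_j$ in $B^\ell$ is $\Lambda^\ell\gamma^\ell(\phi^{\ell-1})^\top$, where
$$\gamma^L=\sqrt{2/m}\,A_j,\qquad \gamma^{\ell-1}=\sqrt{2/m}\,(B^\ell)^\top\Lambda^\ell\gamma^\ell,$$
and $A_j$ is the $j$-th row of $A$. At initialization, all entries of these vectors are $O(\sqrt{\log m/m})$. To see this, note that $v=\Lambda^\ell\gamma^\ell$ has norm $O(1)$ and depends on $B^\ell$ only through $\zeta^\ell$. Hence $(B^\ell)^\top v$ is the sum of $\phi^{\ell-1}\langle\zeta^\ell,v\rangle/|\phi^{\ell-1}|^2$ and a conditionally centered Gaussian vector with covariance at most $|v|^2I$. Both have entries $O(\sqrt{\log m})$.

The changed activations therefore contribute $o(1)$. Backward induction shows that the Jacobian of $\tilde h$ changes by $o(1)$ throughout the ball.

For $j\ne j'$, the initial inner product $\langle\nabla\tilde h_j(x),\nabla\tilde h_{j'}(x')\rangle$ equals $A_j^\top XA_{j'}$. Here $X$ is an $m\times m$ matrix independent of $A$, with $\|X\|=O(1/m)$. The conditional variance is $O(1/m)$, so these cross terms vanish.

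Finally, on the ball, $|\phi^L|=1+o(1)$, its gradient is $O(m^{-1/2})$, and $\tilde h=O(1)$. Thus the Jacobian $J_\theta$ of $h_\theta$ satisfies
$$J_\theta(x)J_{\theta'}(x')^\top=\Theta(x,x')I_P+o(1) \tag{9}$$
uniformly over $\theta,\theta'$ in the ball.

**Removing weight decay.** We rescale as in Lewkowycz and Gur-Ari (2020). By (1), $h_{t\theta}=th_\theta$ and $J_{t\theta}=J_\theta$ for $t>0$. Put $t_k=\prod_{j<k}(1-\lambda\eta_j)$ and $\vartheta_k=\theta_k/t_k$. Then
$$\vartheta_{k+1}=\vartheta_k-\frac{\eta_k}{t_{k+1}}\sum_iJ_{\vartheta_k}(x_i)^\top W_k^\top E_ke_i .$$
By induction over the finitely many steps, $|\vartheta_k-\theta_0|=O(1)$. Integrate the Jacobian along each step, apply (9), and multiply by $t_{k+1}$. This gives the second line of (3) with error $o(1)$. The first line is exact, and the continuous mapping theorem finishes the proof. $\square$

## Appendix B: Proof of Proposition 3

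Choose $[a_-,a_+]\subset(\min f,\infty)$ containing all values of $2/\eta(\tau)$ in its interior. By (5), $\mathcal S_{a_+}$ is compact, and $V$ and $V^{-1}$ are bounded on it.

In Appendices B and C, $O(\cdot)$ is uniform near $\mathcal S_{a_+}$. There $\Gamma$ is a smooth manifold with a smooth nearest-point projection $\pi$, and $\operatorname{dist}(p,\Gamma)=O(|F(p)|)$.

**Lemma 1 (Geometry of the stable set).** *For $z\in\mathcal S_{a_+}$ and $a\in[a_-,a_+]$,*
$$\operatorname{dist}(z,\mathcal S_a)=O\big((s(z)-a)_+\big). \tag{10}$$
*For $z,b\in\mathcal S(\tau)$ and $\nu\in N_{\mathcal S(\tau)}(z)$,*
$$\langle\nu,b-z\rangle\le O\big(|\nu|\,|b-z|^2\big). \tag{11}$$

*Proof.* Suppose $s(z)>a$. Keep $\Omega$ fixed and move $(V,U)$ linearly toward $(v_*I,0)$, where $v_*$ minimizes $f$. By convexity, $s\le a$ after the fraction $(s(z)-a)/(s(z)-\min f)$ of this segment. The denominator is at least $a_--\min f$, and the parametrization has bounded derivative. This proves (10).

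For (11), put $p_t=z+t(b-z)$ with $t>0$ small. Linear interpolation of $F$ and of $\nabla^2\mathcal L$ gives
$$|F(p_t)|=O(t|b-z|^2),\qquad s(p_t)\le2/\eta(\tau)+O(t|b-z|^2).$$
Apply (10) to $\pi(p_t)$. We obtain $b_t\in\mathcal S(\tau)$ with $|b_t-p_t|=O(t|b-z|^2)$. Since $\nu$ is a proximal normal, $\langle\nu,b_t-z\rangle\le o(t)$. Divide by $t$ and let $t\to0$. $\square$

**Existence.** Inequality (11) says that the sets $\mathcal S(\tau)$ are uniformly prox-regular. By (10), they are Lipschitz in $\tau$ for the Hausdorff distance. For such closed sets and a locally Lipschitz drift of linear growth, the inclusion (8) has a unique solution, which is locally Lipschitz (Edmond and Thibault, 2005, Theorem 1). In particular, $\nu$ is bounded on bounded intervals.

**Convergence.** Let the schedule be constant. Apply (11) with $b=\bar z(\tau\pm t)$ and let $t\to0$. This gives $\langle\nu,\dot{\bar z}\rangle=0$ almost everywhere, so $\eta\dot R=-|\dot{\bar z}|^2$.

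Let $R_*$ be the value of $R$ at $(V_\eta,0)$, and let $D=|(V-V_\eta,U)|$. Strong convexity gives $D^2=O(R-R_*)$. With $\Omega$ fixed, the segment from $(V,U)$ to $(V_\eta,0)$ defines a curve in the stable set. Its initial velocity $\xi$ satisfies
$$|\xi|=O(D),\qquad\langle\nu,\xi\rangle\le0,\qquad\langle\nabla R,\xi\rangle\le R_*-R .$$
Hence $\langle\dot{\bar z},\xi\rangle\ge\eta(R-R_*)$, and so $R-R_*=O(|\dot{\bar z}|^2)$. Therefore $R-R_*$ and $D$ decay exponentially. $\square$

## Appendix C: Proof of Proposition 4

For $p$ near $\Gamma$, write $z=\pi(p)$ and $u=p-z$. For $b\in\Gamma$, define
$$\Psi_\eta(p,b)=|z-b|^2+\tfrac12|u|^2+\tfrac\eta4\nabla^3\mathcal L(z)[u,u,u].$$
For small $|p-b|$, this quantity is comparable to $|p-b|^2$. The next lemma shows that a gradient step almost decreases it whenever $b$ is stable, even if $z$ is not.

**Lemma 2 (One step).** *There are $c_3,c_4>0$ with the following property. Let $\eta$ be a value of the schedule, and let $b\in\Gamma$ satisfy $\eta s(b)\le2-\beta$ with $\beta\ge0$. If $\rho=|p-b|$ is small enough, then $p'=p-\eta\nabla\mathcal L(p)$ satisfies*
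$$\Psi_\eta(p',b)\le\Psi_\eta(p,b)+(c_3\rho^2-c_4\beta)|u|^2 .$$

*Proof.* Put
$$Q=\eta\nabla^2\mathcal L(z),\qquad Q_b=\eta\nabla^2\mathcal L(b),\qquad \mathcal T=\eta\nabla^3\mathcal L(z),\qquad w=(2I-Q)u .$$
Let $\Pi$ be the tangent projector at $z$. Then $\Pi u=0$, $\Pi Q=0$, and
$$\eta\nabla\mathcal L(p)=Qu+\tfrac12\mathcal T[u,u]+O(|u|^3).$$
The map $\pi$ is constant along normal directions, and its derivative is $\Pi+O(|u|)$ within distance $O(|u|)$ of $z$. Consequently $z'=\pi(p')$ and $u'=p'-z'$ satisfy
$$z'=z-\tfrac12\Pi\mathcal T[u,u]+O(|u|^3),\qquad u'=-u+w-\tfrac12(I-\Pi)\mathcal T[u,u]+O(|u|^3).$$

We have $(I-\Pi)(z-b)=O(\rho^2)$ and $Q-Q_b=\mathcal T[z-b]+O(\rho^2)$. Up to errors $O(|w||u|^2+\rho^2|u|^2)$, the three terms of $\Psi_\eta$ therefore change by
$$\langle u,(Q_b-Q)u\rangle,\qquad-\langle u,w\rangle+\tfrac12|w|^2+\tfrac12\mathcal T[u,u,u],\qquad-\tfrac12\mathcal T[u,u,u].$$
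Their sum is $-\Delta+\frac12|w|^2$, where $\Delta=\langle u,(2I-Q_b)u\rangle\ge\beta|u|^2$.

The eigenvalues of $Q_b$ on the normal space at $b$ lie in $[\mu,2]$, for a uniform $\mu>0$. The tangential part of $u$ at $b$ is $O(\rho|u|)$, and $w=(2I-Q_b)u+O(\rho|u|)$. Thus
$$|w|\le\sqrt{(2-\mu)\Delta}+O(\rho|u|).$$
The total change is at most
$$-\tfrac\mu2\Delta+O\big(\sqrt\Delta\,\rho|u|+\rho^2|u|^2\big)\le-\tfrac\mu4\Delta+O(\rho^2|u|^2).\qquad\square$$

Fix a small $\beta>0$, chosen in Step 1. Let $k_1$ be the first $k\ge k_0$ with $\rho_k>\beta$ or $k\ge T/\lambda$. For $k<k_1$, the actual update is
$$p_{k+1}=p_k'-\lambda\eta_k\nabla R(p_k)+O(\lambda^2), \tag{12}$$
where $p_k'$ is the plain step of Lemma 2. Sums below run over $k_0\le k<k_1$ unless stated otherwise.

**Step 1: the total oscillation is bounded.** Divide time into blocks of at most $\lceil\beta/\lambda\rceil$ steps. During one block, $\eta_k$ and $\bar z(\lambda k)$ vary by $O(\beta)$. By (10), there is a point $b\in\Gamma$ with $|p_k-b|=O(\beta)$ and $\eta_ks(b)\le2-\beta$ throughout the block.

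These constants do not depend on $\beta$. So for small enough $\beta$, Lemma 2 and (12) give
$$\Psi_{\eta_{k+1}}(p_{k+1},b)\le\Psi_{\eta_k}(p_k,b)-\tfrac12c_4\beta|u_k|^2+O(\lambda).$$
Sum over the block, and then over the $O(1+T/\beta)$ blocks. With $\beta$ now fixed, we obtain
$$\sum|u_k|^2=O(1),\qquad\lambda\sum|u_k|=O(\sqrt\lambda), \tag{13}$$
where the second bound uses Cauchy–Schwarz.

**Step 2: unstable steps are rare.** We adapt the coupling argument of Jin et al. (2017). Put
$$\delta_k=(\eta_ks(z_k)-2)_+,\qquad M=\lceil\lambda^{-1/8}\rceil .$$
Call $k$ *quiet* if $k+M<k_1$ and $|u_j|\le M^{-3}$ for all $k\le j\le k+M$. By (13), only $O(M^7)$ steps are not quiet.

Condition on a past for which $k<k_1$ and $\delta_k>\lambda^{1/10}$. Condition also on all noise after step $k$. If $k$ is quiet, then $p_k,\dots,p_{k+M}$ lie in a ball of radius $O(M^{-2})$ about $z_k$. On that ball, each update map has derivative $I-Q+O(M^{-2})$, where $Q=\eta_k\nabla^2\mathcal L(z_k)$. Since $Q\succeq0$, we have $\|I-Q\|=1+\delta_k$.

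Let $\Xi^*$ be a top left singular vector of $DF(z_k)$, and let $q$ be the corresponding right singular vector. Then $(I-Q)q=-(1+\delta_k)q$. Suppose that two values of $\Xi_k$ differ by $t\,\Xi^*$ and that both make $k$ quiet. After one step, the two trajectories differ by
$$\eta_k\lambda^2t\,\|DF(z_k)\|\,\big(q+O(M^{-3})\big).$$
Each of the next $M-1$ steps multiplies this difference by a matrix $I-Q+O(M^{-2})$. The product of these matrices differs from $(I-Q)^{M-1}$ by $O(M^{-1})(1+\delta_k)^{M-1}$ in norm. The final difference is bounded, so
$$|t|=O\big(\lambda^{-2}(1+\lambda^{1/10})^{1-M}\big).$$

This bound is smaller than every power of $\lambda$. By Fubini's theorem, it also bounds the conditional probability that $k$ is quiet, up to a constant. A union bound shows that, with probability at least $1-\lambda$, every quiet step has $\delta_k\le\lambda^{1/10}$. On this event,
$$\lambda\sum\delta_k=O(\lambda^{1/10}+\lambda M^7)=O(\lambda^{1/10}). \tag{14}$$

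**Step 3: comparison with the flow.** Write $\bar z_k=\bar z(\lambda k)$ and $\Psi_k=\Psi_{\eta_k}(p_k,\bar z_k)$. Let $\Pi_k$ be the tangent projector at $z_k$. Expanding with (8) and (12),
$$\begin{aligned}\Psi_{k+1}={}&\Psi_{\eta_k}(p_k',\bar z_k)+O(\lambda|u_k|+\lambda^2)\\&+2\int_{\lambda k}^{\lambda(k+1)}\big\langle z_k-\bar z_k,\ \eta(\tau)\nabla R(\bar z(\tau))-\eta_k\Pi_k\nabla R(p_k)+\nu(\tau)\big\rangle\,d\tau .\end{aligned}$$
Since $(I-\Pi_k)(z_k-\bar z_k)=O(\rho_k^2)$, the two gradient terms contribute $O(\rho_k^2+\lambda)$ to the integrand.

By (10), $z_k$ lies within $O(\delta_k+\lambda)$ of $\mathcal S(\tau)$. Hence (11) gives
$$\langle z_k-\bar z_k,\nu(\tau)\rangle\le O(\rho_k^2+\delta_k+\lambda).$$
Applying Lemma 2 with zero margin and $b=\bar z_k$, we conclude that
$$\Psi_{k+1}\le\big(1+O(|u_k|^2+\lambda)\big)\Psi_k+O\big(\lambda(|u_k|+\delta_k+\lambda)\big).$$

By (13), (14) and Gronwall's inequality, $\rho_k^2=O(\rho_{k_0}^2+\lambda^{1/10})$ for all $k_0\le k\le k_1$. If $c_1$ and $\lambda$ are small, this rules out $\rho_{k_1}>\beta$. The bound therefore holds up to step $T/\lambda$. $\square$

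## Appendix D: Proof of Theorem 2

**Lemma 3 (Warm-up).** *For almost every $p_0$ and every sufficiently small step $\eta'$, gradient descent on $\mathcal L$ converges to a point of $\mathcal S_{2/\eta'}$.*

*Proof.* Consider gradient flow first; compare Bah et al. (2022). It conserves $X=ZZ^\top-W^\top W$, and $WZ$ stays bounded because $\mathcal L$ decreases. With $V=WW^\top$, the identity
$$(WZ)(WZ)^\top=V^2+WXW^\top$$
bounds $W$, and hence $Z$. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to a critical point.

At a critical point with $F\ne0$ we have $W^\top F=0$, so $\operatorname{rank}W<r\le P$. Choose a unit vector $e\in\ker W$, and vectors $a,q$ with $a^\top Fq<0$. Along the line $(W+tae^\top,\,H+t\gamma eq^\top)$, the coefficient of $t^2$ in $\mathcal L$ is
$$\tfrac12|a|^2|H^\top e|^2+\gamma\,a^\top Fq .$$
This is negative for large $\gamma$, so the point is a strict saddle. By the center-stable manifold theorem, the initial points attracted to strict saddles form a null set. Almost every trajectory thus converges to a point of $\Gamma$.

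Near that point, $DF\,DF^*\succeq\mu I$ for some $\mu>0$. A small step $\eta'$ multiplies $|F|$ by at most $1-\eta'\mu/2$, and moves $p$ by $O(\eta'|F|)$. So gradient descent started close enough converges to a nearby point of $\Gamma$, uniformly for small $\eta'$. Convergence of Euler's method on bounded time intervals brings the iterates that close. The sharpness there is bounded, so it is at most $2/\eta'$ for small $\eta'$. $\square$

Fix $\varepsilon>0$. By Proposition 1, it suffices to treat (3), because the event in Definition 1 is open and involves finitely many steps.

The initial point $p_0$ has a density. So for small $\eta_0$ and any $\eta(0)\le\eta_0$, the conclusion of Lemma 3 holds with step $\eta(0)$ with probability at least $1-\varepsilon/2$. Fix such a $p_0$, and start (8) at the limit given by the lemma.

Choose a fixed large $k_0$. As $\lambda\to0$, the iterate $p_{k_0}$ converges to the corresponding iterate of plain gradient descent, and $\bar z(\lambda k_0)\to\bar z(0)$. Thus $\limsup_{\lambda\to0}\rho_{k_0}$ is as small as we wish. Proposition 4 then shows that $\sup_{1/\lambda\le k\le T/\lambda}\rho_k\to0$ in probability.

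By Proposition 3, there is $T_0$, independent of $p_0$ and $T$, after which $W_kW_k^\top-V_\eta$ and $H_k-W_k^\top V_\eta^{-1}Y$ are as small as required. Dominated convergence integrates this statement over $p_0$.

For a general $x\in\mathcal X$, recursion (3) gives
$$h_k(x)-H_kK^{-1}K_x=\prod_{j<k}(1-\lambda\eta_j)\,\big(h_0(x)-H_0K^{-1}K_x\big).$$
The product decays exponentially in $\lambda k$. Enlarging $T_0$ makes this term small outside an event of probability $\varepsilon/2$. $\square$

## Appendix E: Proofs of Proposition 5 and Theorem 1

### E.1 Proposition 5

The function $f$ is the maximum, over unit vectors $q$, of $|Yq|^2/v+v\,q^\top Kq$. It is convex and diverges at $0$ and at $\infty$. None of the functions in this maximum has a local maximum in $v$, so $f$ is not constant on any interval. Hence $v_*$ is unique, and $f$ increases strictly on $[v_*,\infty)$.

**Part 1.** Write $v=v(\eta)$. The matrix $vI$ is feasible. Every feasible $V$ satisfies $f(\|V\|)\le2/\eta$, and so $V\preceq vI$. The gradient of the objective at $vI$ is $\alpha I-G/v^2\preceq0$. Its inner product with $V-vI\preceq0$ is nonnegative, so $vI$ is optimal.

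**Part 2.** Among scalar matrices, the objective is minimized only by $\sqrt{\bar g/\alpha}\,I$, which is strictly feasible by hypothesis. If $V_\eta$ were scalar, it would equal this matrix, and the gradient would vanish there. That would force $G=\bar gI$.

**Part 3.** For $v<v_*$, let $q$ attain the maximum defining $f(v)$. Put $a=|Yq|^2\le N$ and $b=q^\top Kq$. Then
$$a/v+bv=f(v)\ge f(v_*)\ge a/v_*+bv_* ,$$
which gives $bv\le a/v_*$. Thus $f(v)\le N/v+N/v_*$. Letting $v\uparrow v_*$ yields $f(v_*)\le2N/v_*$.

For a lower bound, let $e$ be a unit eigenvector of $G$ with eigenvalue $g$, and put $y=Y^\top e$. Then
$$|y|^2=N,\qquad Y^\top Yy=Ny,\qquad y^\top K^{-1}y=g .$$
Cauchy–Schwarz gives $y^\top Ky\ge N^2/g$, with equality only if $y$ is an eigenvector of $K$. The Rayleigh quotient at $y$ gives $f(v_*)\ge N/v_*+v_*N/g$. Comparing the two bounds proves $v_*^2\le g$, together with the strictness claim. $\square$

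### E.2 The two conditions are generic

For $d\ge3$, configurations of pairwise non-parallel unit vectors form a connected manifold of full measure. The matrix $K$ is analytic on it.

Let $\Pi_Y$ project onto $\ker Y$. An eigenvector of $K$ lies in the row space of $Y$ exactly when
$$\det\sum_{j=0}^{n-1}K^j\Pi_YK^j=0 .$$
This is an analytic equation, and so is $G=\bar gI$. It therefore suffices to find one configuration at which both equations fail.

Order the inputs so that $x_1$ and $x_2$ have different labels, and start with all inputs equal. Then $K$ has rank one, and its leading eigenvector $\mathbf 1$ is outside the row space of $Y$. For $j=n,n-1,\dots,2$ in turn, move $x_j$ slightly to a new, non-parallel position.

After this move, the range of $K$ consists of the vectors that are constant on $\{1,\dots,j-1\}$. If the move is small enough, the existing nonzero eigenvalues remain simple, and their eigenvectors stay outside the row space. One new small eigenvalue appears. Its eigenvector is close to the direction of
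$$e_1+\dots+e_{j-1}-(j-1)e_j .$$
Since $N\ge2$, this vector is not constant on classes, so it also lies outside the row space.

As the last move tends to zero, $G$ is the sum of a bounded matrix and an unbounded rank-one matrix, because $Y(e_1-e_2)\ne0$. Since $r\ge2$, it is not scalar. $\square$

### E.3 Theorem 1

Under the two conditions, Proposition 5(3) gives $v_*<\sqrt g<\sqrt{\bar g}$. Hence $\eta_-<\eta_+<\eta_{\max}$. Since $f(v)/v$ is nonincreasing, $\eta_+/\eta_-\le\sqrt{\bar g/g}$.

By Theorem 2, in the terminal limit every training feature of class $c$ approaches $W^\top V_\eta^{-1}y_c$, and $WW^\top\to V_\eta$. So $\Sigma_W\to0$ and $\mu_G\to0$, while the $r$ nonzero eigenvalues of $\Sigma_B$ stay bounded away from zero. This proves (NC1).

If $\eta\ge\eta_+$, then $v(\eta)\le\sqrt g$, so $V_\eta=vI$ with $v=v(\eta)$. In the limit,
$$\mu_c=w_c/v,\qquad\langle\mu_c,\mu_{c'}\rangle=(\delta_{cc'}-1/C)/v .$$
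These are (NC3) and (NC2). Also, $\langle w_c,h\rangle+\frac v2|h-\mu_c|^2$ does not depend on $c$, which gives (NC4).

If $\eta<\eta_-$, then $V_\eta$ is not scalar, by Proposition 5(2). The limiting Gram matrix $(y_c^\top V_\eta^{-1}y_{c'})$ is then not that of a Simplex ETF, so (NC2) fails.

The limiting cosine between $w_c$ and $\mu_c$ is
$$\frac{|y_c|^2}{\sqrt{(y_c^\top V_\eta y_c)(y_c^\top V_\eta^{-1}y_c)}} .$$
It equals one only if $y_c$ is an eigenvector of $V_\eta$. The vectors $y_c$ span $\mathbb R^r$ and are pairwise non-orthogonal, so they cannot all be eigenvectors of a non-scalar symmetric matrix. Hence (NC3) fails. $\square$
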